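# Preliminary Test Estimation in ULAN Models: Conditional Limit Laws at the Optimal Resolution

Claude

*Autonomous unpublished manuscript*

*Abstract:* Paindaveine, Rasoafaraniaina and Verdebout stated that, in uniformly locally asymptotically normal (ULAN) models, a preliminary test estimator is asymptotically normal given the value of the test statistic. Their argument yields a joint weak limit, which only justifies conditioning on sets of fixed size. We determine how accurately the statistic may be specified. For two broad classes of tests, the conditional Gaussian law holds, under all local alternatives, given the statistic recorded with any precision $\varepsilon_n\to0$ such that $\sqrt n\,\varepsilon_n\to\infty$. Only second moments are required. The classes cover discontinuous estimating equations, whose Bahadur remainder can be much larger than $\varepsilon_n$, and time series with summable dependence. The threshold is optimal: when two proportions are pooled after Pearson's test, the law fails at precision $c/\sqrt n$ for arbitrarily large $c$, and exact conditioning leaves a point mass. For general models, we characterize the attainable precisions and, for efficient estimators, the validity of exact conditioning.

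*Key words and phrases:* Conditional limit theorem, exchangeable pairs, LAN models, local limit theorem, preliminary test estimation.

## 1. Introduction

Since Bancroft (1944), statisticians who suspect that a parameter $\theta\in\Theta\subset\mathbb R^p$ lies in a subset $\Theta_0$ have often let a test decide whether to impose this constraint. Given an unconstrained estimator $\hat\theta_{\rm U}$, a constrained estimator $\hat\theta_{\rm C}$ and a test $\phi_n\in\{0,1\}$ of $\theta\in\Theta_0$, the resulting preliminary test estimator (PTE) is
$$\hat\theta_{\rm PTE}=\phi_n\hat\theta_{\rm U}+(1-\phi_n)\hat\theta_{\rm C}.$$

Saleh (2006) surveys the classical theory. Distributions of estimators after model selection were studied by Leeb and Pötscher (2003) and Hjort and Claeskens (2003). Sarfati and Vilfort (2026) recently considered conditioning on passing a diagnostic check. A general theory for ULAN models is due to Paindaveine, Rasoafaraniaina and Verdebout (2019), henceforth PRV, who extended it to multiple tests in 2022.

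In PRV, the test rejects for large values of $|D_n|$, where $D_n$ is asymptotically Gaussian. Their main result, Theorem 2 of the arXiv version, states that the PTE is asymptotically normal conditional on the value of $D_n$. The proof establishes joint weak convergence and then conditions in the limit. This suffices for their unconditional law and mean square error formulas. However, weak convergence need not pass to conditional laws (see Sweeting, 1989), and we show that the conditional statement is false even for two binomial samples.

Our objective is to find how much conditioning the Gaussian description can bear. We round $D_n$ to a grid of mesh $\varepsilon_n$ and condition on the rounded value. For general models, we give a condition that determines the attainable meshes. We then show that every mesh $\varepsilon_n\gg n^{-1/2}$ is attainable for tests based on possibly discontinuous estimating equations, and for tests in weakly dependent time series. This threshold cannot be lowered.

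The closest results are conditional limit theorems for sums of independent variables under lattice or density assumptions (Steck, 1957; Holst, 1981; Janson, 2001; Klein, Lagnoux and Petit, 2019). Dey and Terlov (2023) allow dependence, but condition on a scalar lattice variable that moves by at most one unit in an exchangeable pair. Where they apply, these results are pointwise, and some come with rates. Test statistics with estimated nuisance parameters are typically neither sums nor lattice-valued.

One could combine a local limit theorem for sums (Stone, 1965) with a bound on the Bahadur remainder. This only reaches meshes larger than that remainder, which has order $n^{-1/4}$ already for a sample quantile (Kiefer, 1967). Our results go below it. Under dependence, they need neither the third moments nor the weighted summability used in Berry–Esseen bounds of order $n^{-1/2}$ such as those of Jirak (2016).

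The proofs borrow several ideas. Exchangeable pairs are due to Stein (1986), and were used for local approximation on lattices by Röllin and Ross (2015) and Barbour, Luczak and Xia (2018). We combine them with a compactness argument of Allard (1986) and De Philippis and Rindler (2016). For estimating equations, we adapt the root-counting approach of Skovgaard (1990) and Jensen and Wood (1998) to equations that have no derivative.

Section 2 sets out the framework and Section 3 states the results. Section 4 treats pooled proportions and median regression. All proofs are in the appendix.

## 2. ULAN models and conditional laws

Let $\Theta$ be open and let $\Theta_0$ be its intersection with the column space of a full-rank $p\times r$ matrix $\Upsilon$. Put $q=p-r\ge1$ and fix $\theta\in\Theta_0$. Unless otherwise indicated, stochastic statements refer to ${\rm P}^{(n)}_\theta$ as $n\to\infty$. Sample spaces are Polish and maps are Borel.

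We use the assumptions of PRV, except that uniformity in the LAN property and consistency of the test are not needed.

**Assumption A.** There are invertible matrices $\nu_n\to0$, a positive definite matrix $\Gamma$ and random vectors $\Delta_n\rightsquigarrow\mathcal N(0,\Gamma)$ such that, whenever $\tau_n\to\tau$,
$$\log\frac{d{\rm P}^{(n)}_{\theta+\nu_n\tau_n}}{d{\rm P}^{(n)}_\theta}=\tau'\Delta_n-\tfrac12\tau'\Gamma\tau+o_{\rm P}(1).$$

**Assumption B.** There are random $p$-vectors $S_n$ with
$$Y_n:=\begin{pmatrix}S_n\\ \Delta_n\end{pmatrix}\rightsquigarrow\mathcal N(0,\Xi),\qquad \Xi=\begin{pmatrix}\Sigma&\Omega\\ \Omega'&\Gamma\end{pmatrix},$$
and matrices $A,B,C$ with $C\Sigma C'=I_q$, such that

1. $\nu_n^{-1}(\hat\theta_{\rm U}-\theta)=AS_n+o_{\rm P}(1)$;
2. $\nu_n^{-1}(\hat\theta_{\rm C}-\theta)=\Upsilon BS_n+o_{\rm P}(1)$;
3. $D_n=CS_n+o_{\rm P}(1)$, and $\phi_n=\mathbb I[|D_n|^2>\chi^2_{q,1-\alpha}]$ with probability tending to one.

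PRV use a $p$-vector whose limiting covariance is a projection of rank $q$. Our $D_n$ collects its coordinates in an orthonormal basis of the range of that projection.

Let $G(x)=A$ if $|x|^2>\chi^2_{q,1-\alpha}$, and $G(x)=\Upsilon B$ otherwise. Then
$$\nu_n^{-1}(\hat\theta_{\rm PTE}-\theta)=G(D_n)S_n+o_{\rm P}(1).\tag{2.1}$$
For $\theta_n=\theta+\nu_n\tau_n$ with $\tau_n\to\tau$, write $Z_n=\nu_n^{-1}(\hat\theta_{\rm PTE}-\theta_n)$. The conditional mean and covariance given by PRV are
$$\begin{aligned}\mu_\tau(x)&=(G(x)\Omega-I_p)\tau+G(x)\Sigma C'(x-C\Omega\tau),\\ \Lambda(x)&=G(x)(\Sigma-\Sigma C'C\Sigma)G(x)'.\end{aligned}\tag{2.2}$$

Let $T_n=D_n+o_{\rm P}(1)$ be a statistic. We say that *the conditional Gaussian law holds given $T_n$* if, for every convergent sequence $\tau_n\to\tau$,
$$d_{\rm BL}\Big(\mathcal L_{\theta_n}(Z_n\mid T_n),\ \mathcal N\big(\mu_\tau(T_n),\Lambda(T_n)\big)\Big)\to0\quad\text{in }{\rm P}^{(n)}_{\theta_n}\text{-probability},\tag{2.3}$$
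where $d_{\rm BL}$ is the bounded Lipschitz distance. Convergence in probability is the appropriate mode, because Assumption B lets the estimators be altered on any event of vanishing probability.

The statement of PRV corresponds to $T_n=D_n$. We mainly consider $T_n=[D_n]_{\varepsilon_n}$, where $[x]_\varepsilon=\varepsilon\lfloor x/\varepsilon\rfloor$ coordinatewise.

Put $\bar C=(C,0)$ and define the residual
$$W_n=Y_n-\Xi\bar C'D_n,\qquad K=\Xi-\Xi\bar C'\bar C\Xi.$$
Then $(D_n,W_n)\rightsquigarrow\gamma\otimes\mathcal N(0,K)$, where $\gamma=\mathcal N(0,I_q)$.

Assumptions A and B alone cannot yield (2.3) at a prescribed mesh $\varepsilon_n\to0$. Moving one coordinate of $D_n$ by at most $\varepsilon_n$ preserves them, yet can make the parity of its cell reveal the sign of a coordinate of $W_n$. The next assumption excludes such behavior above a scale $\delta_n$. We suppress the index $n$ in the auxiliary variables.

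**Assumption C($\delta_n$).** We have $0<\delta_n\to0$. On an extension of the sample space, there are random vectors
$$D=D_n+O_{\rm P}(\delta_n),\qquad Y=Y_n+o_{\rm P}(1),\qquad D^*,\quad Y^*,\quad H\in\mathbb R^q,$$
such that $(D,Y,D^*,Y^*,H)$ and $(D^*,Y^*,D,Y,-H)$ have the same law. With $V=(Y^*-Y)/\delta_n$, the following hold.

1. The variables $|V|^2+|H|^2$ are uniformly integrable.
2. ${\rm E}\big|{\rm E}[H\mid D,Y]\big|=O(\delta_n)$, and ${\rm E}[H(\bar CV)'\mid D,Y]$ converges in probability to an invertible non-random matrix $J$.
3. ${\rm E}\big[|D^*-D-\delta_n\bar CV|^2\wedge1\big]=o(\delta_n^2)$.

One may think of the starred variables as computed after redrawing one observation, with $\delta_n=n^{-1/2}$. Condition 3 bounds the resulting *change* in the Bahadur remainder. It imposes no rate on the remainder itself.

We also consider two concrete settings. The first uses a modulus condition from Huber (1967).

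**Assumption D.** The observations $X_i$ are i.i.d., and $Y_n=n^{-1/2}\sum_if(X_i)+o_{\rm P}(1)$ with $f(X_1)$ centered and square-integrable. There are a root-$n$ consistent estimator $\hat\vartheta$ of some $\vartheta_0\in\mathbb R^d$, a matrix $M$ and an $\mathbb R^d$-valued function $\psi$ such that
$$D_n=M\sqrt n(\hat\vartheta-\vartheta_0)+O_{\rm P}(n^{-1/2}),\qquad \sum_{i=1}^n\psi(X_i,\hat\vartheta)=O_{\rm P}(1).$$
The vector $\psi(X_1,\vartheta_0)$ is centered, with finite nonsingular covariance. The map $\vartheta\mapsto{\rm E}\psi(X_1,\vartheta)$ is $C^1$ near $\vartheta_0$, with invertible derivative at $\vartheta_0$. For some $L$, all $\vartheta$ near $\vartheta_0$ and all small $\rho>0$,
$${\rm E}\sup_{|\tilde\vartheta-\vartheta|\le\rho}|\psi(X_1,\tilde\vartheta)-\psi(X_1,\vartheta)|^2\le L\rho.\tag{2.4}$$

Condition (2.4) allows $\psi$ to jump. Root-$n$ consistent studentization is absorbed by the $O_{\rm P}(n^{-1/2})$ term. Score tests can be handled by appending the average score to the nuisance estimator.

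The second setting uses the dependence measure of Wu (2005).

**Assumption E.** The sample is a function of i.i.d. innovations $(e_t)_{t\in\mathbb Z}$. A superscript $(i)$ indicates that $e_i$ is replaced by an independent copy $e_i^*$. There are centered square-integrable vectors $f_t=f(e_t,e_{t-1},\dots)$ and functions $R_n$ of the innovations such that
$$Y_n=n^{-1/2}\sum_{t=1}^nf_t+o_{\rm P}(1),\qquad D_n=n^{-1/2}\sum_{t=1}^n\bar Cf_t+R_n+O_{\rm P}(n^{-1/2}),$$
and
$$\sum_{t\ge0}\|f_t^{(0)}-f_t\|_{L^2}<\infty,\qquad \sum_{i=1}^n{\rm E}\big[|R_n^{(i)}-R_n|^2\wedge1\big]\to0.$$

The summability condition holds, for instance, for Lipschitz functions of a causal linear process with absolutely summable coefficients and finite-variance innovations. If $D_n$ has a second-order stochastic expansion, one can take $R_n=0$.

## 3. Asymptotic results

Along with (2.3), we obtain a local limit theorem:
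$$\sum_Q\Big|{\rm E}\big[e^{it'W_n}\,\mathbb I[D_n\in Q]\big]-e^{-t'Kt/2}\gamma(Q)\Big|\to0\quad\text{for all }t\in\mathbb R^{2p},\tag{3.1}$$
where $Q$ runs over the cubes of the grid with mesh $\varepsilon_n$. At $t=0$, this says that the law of $[D_n]_{\varepsilon_n}$ is close in total variation to that of a rounded Gaussian vector.

Our first result applies to every model considered by PRV.

**Theorem 1.** *Let Assumptions A and B hold, and let $0<\varepsilon_n\to0$.*

*(i) If Assumption C($\delta_n$) holds with $\delta_n=o(\varepsilon_n)$, then (3.1) holds, and the conditional Gaussian law holds given $[D_n]_{\varepsilon_n}$.*

*(ii) Conversely, (3.1) implies Assumption C($\varepsilon_n$).*

Hence, for any positive $a_n\to0$, (3.1) holds at all vanishing meshes $\varepsilon_n\gg a_n$ if and only if Assumption C holds at all vanishing scales $\delta_n\gg a_n$.

Joint weak convergence gives (3.1) for a fixed mesh, locally uniformly in $t$, and therefore for some slowly vanishing mesh. By (ii), Assumption C thus always holds at some scale. Integrating out the conditioning variable in (i) then recovers the limit law of PRV under Assumptions A and B alone.

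Our main result identifies the scale in the two concrete settings.

**Theorem 2.** *Let Assumptions A and B hold, together with Assumption D or Assumption E. If*
$$\varepsilon_n\to0\quad\text{and}\quad\sqrt n\,\varepsilon_n\to\infty,$$
*then (3.1) holds, and the conditional Gaussian law holds given $[D_n]_{\varepsilon_n}$.*

There is no logarithmic loss, and no lattice, density or Cramér condition. Section 4.1 shows that divergence of $\sqrt n\,\varepsilon_n$ cannot be replaced by any constant lower bound.

The proofs of Theorems 1 and 2 use the estimator only through (2.1), with $G$ bounded and almost everywhere continuous. They therefore also cover rules that use $D_n$ to select among, or average, several asymptotically linear estimators.

We finally turn to exact conditioning. For the efficient estimators and optimal test of PRV,
$$S_n=\Delta_n,\qquad A=\Gamma^{-1},\qquad B=(\Upsilon'\Gamma\Upsilon)^{-1}\Upsilon',\qquad C\Gamma\Upsilon=0.\tag{3.2}$$
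The following criterion is in the spirit of the analysis of information loss by Le Cam and Yang (1988).

**Theorem 3.** *Let Assumptions A and B and (3.2) hold, and let $T_n=D_n+o_{\rm P}(1)$ be a statistic. The conditional Gaussian law holds given $T_n$ if and only if*
$$\big\|\mathcal L_{\theta+\nu_n\Upsilon a}(T_n)-\mathcal L_\theta(T_n)\big\|_{\rm TV}\to0\quad\text{for all }a\in\mathbb R^r.\tag{3.3}$$

For efficient procedures, the statement of PRV is thus correct exactly when the value of $D_n$ carries no asymptotic information about position within the constraint. This is the case in their Gaussian regression example, where $D_n$ is exactly standard normal under the null hypothesis.

## 4. Two specific applications

### 4.1. Pooling two proportions

Let $k_1,k_2$ be independent binomial counts, each based on $n$ trials. Their success probabilities form the parameter, and the constraint is equality. With $\hat\beta=(k_1+k_2)/(2n)$, take
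$$\hat\theta_{\rm U}=\frac1n\binom{k_1}{k_2},\qquad \hat\theta_{\rm C}=\binom{\hat\beta}{\hat\beta},\qquad D_n=\frac{k_1-k_2}{\sqrt{2n\hat\beta(1-\hat\beta)}},$$
with arbitrary conventions for boundary counts.

These are the maximum likelihood estimators and Pearson's statistic. The test is the optimal test of PRV, whose vector statistic equals $D_n(1,-1)'/\sqrt2$ here. All their assumptions hold. So do Assumptions D and E, since $D_n$ is a normalized i.i.d. sum up to $O_{\rm P}(n^{-1/2})$.

Fix $\theta=(\beta,\beta)'$ and put $\sigma^2=\beta(1-\beta)$. Whatever the outcome of the test, the coordinates of the PTE average to $\hat\beta$. Thus (2.3) would force
$$N_n=\sqrt{2n}(\hat\beta-\beta)/\sigma$$
to be asymptotically standard normal conditional on $T_n$.

**Proposition 1.** *Let $\beta\ne1/2$.*

*(i) The largest atom of the conditional law of $\hat\theta_{\rm PTE}$ given $D_n$ has mass tending to one in probability. In particular, the conditional Gaussian law fails given $D_n$.*

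*(ii) For every irrational $c>0$, the conditional Gaussian law fails given $[D_n]_{\varepsilon_n}$ with $\varepsilon_n=c/(\sigma\sqrt{2n})$.*

Part (i) disproves the conditional statement of PRV. Part (ii) shows that Theorem 2 is sharp in both of its settings.

### 4.2. Median regression

Let $y_i=x_i'\theta+e_i$, where the $x_i$ are bounded and i.i.d., with ${\rm E}[x_1x_1']$ invertible. The errors are i.i.d. and independent of the covariates. Their known density has median zero and finite Fisher information, and is positive at zero.

Take the unconstrained and constrained least absolute deviation estimators, with the usual Wald test. Assumptions A and B are classical in this model. To check Assumption D, let
$$\psi((x,y),\vartheta)=x\big(\tfrac12-\mathbb I[y\le x'\vartheta]\big).$$
The supremum in (2.4) is at most $|x|^2\,\mathbb I[|y-x'\vartheta|\le\rho|x|]$. Since the error density is bounded and continuous, (2.4) and the differentiability condition follow. Almost surely, at most $p$ residuals vanish, so the subgradient condition at the minimizer bounds $\sum_i\psi((x_i,y_i),\hat\theta_{\rm U})$.

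Theorem 2 therefore applies at, say, the mesh $n^{-1/2}\log\log n$. The Bahadur remainder has order $n^{-1/4}$ even in the location model, so $D_n$ and its linear approximation are then typically many cells apart.

## Appendix: Proofs

We write $W_n\mid T_n\rightsquigarrow\mathcal N(m,K)$ if ${\rm E}[e^{it'W_n}\mid T_n]\to e^{it'm-t'Kt/2}$ in probability for every $t$. By the continuity theorem and a subsequence argument, this is equivalent to convergence in probability of the conditional laws in $d_{\rm BL}$. It is unaffected by adding $o_{\rm P}(1)$ to $W_n$.

It also implies the following fact. If $h_n$ is $T_n$-measurable and $(h_n,W_n)\rightsquigarrow(h,W)$ along a subsequence, then $h$ and $W$ are independent.

We start with three lemmas. Constants denoted by $c_0,c_1$ do not depend on $n$ and may change from line to line.

**Lemma 1.** *Let Assumptions A and B hold, and let $T_n=D_n+o_{\rm P}(1)$. If $W_n\mid T_n\rightsquigarrow\mathcal N(0,K)$, then (2.3) holds.*

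*Proof.* Put $b=(0',\tau')'$. The likelihood ratio $L_n$ in Assumption A satisfies
$$\log L_n=b'\Xi\bar C'T_n+b'W_n-\tfrac12\tau'\Gamma\tau+o_{\rm P}(1).$$
By contiguity, $L_n$ is uniformly integrable and the singular part of ${\rm P}^{(n)}_{\theta_n}$ has vanishing mass.

Let $h_n$ be complex and $T_n$-measurable, with $|h_n|\le1$. Along any subsequence on which $(h_n,T_n,W_n)\rightsquigarrow(h,T,W)$,
$$\begin{aligned}&{\rm E}_{\theta_n}\big[h_n(e^{it'W_n}-e^{it'Kb-t'Kt/2})\big]\\ &\qquad\to{\rm E}\big[he^{b'\Xi\bar C'T-\tau'\Gamma\tau/2}\big]\ {\rm E}\big[e^{b'W}(e^{it'W}-e^{it'Kb-t'Kt/2})\big]=0.\end{aligned}$$
As $h_n$ is arbitrary, $W_n\mid T_n\rightsquigarrow\mathcal N(Kb,K)$ under ${\rm P}^{(n)}_{\theta_n}$. The vector $W_{n1}$ of the first $p$ coordinates thus has conditional limit
$$\mathcal N\big((\Omega-\Sigma C'C\Omega)\tau,\ \Sigma-\Sigma C'C\Sigma\big).$$

By (2.1), almost everywhere continuity of $G$ and contiguity,
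$$Z_n=G(T_n)(\Sigma C'T_n+W_{n1})-\tau+o_{\rm P}(1)$$
under ${\rm P}^{(n)}_{\theta_n}$. Since $G$ is bounded, (2.3) follows. $\square$

Let $\mathcal F$ be the class of nonnegative functions $1+\cos(t'w)$ and $1+\sin(t'w)$, $t\in\mathbb R^{2p}$.

**Lemma 2.** *Let Assumptions A and B hold, and let $\tilde D_n=D_n+o_{\rm P}(\varepsilon_n)$, possibly on an extended space. Suppose that, for every $F\in\mathcal F$, the measure ${\rm E}[F(W_n);\tilde D_n\in\cdot\,]$ converges in total variation. Then (3.1) holds, and so does (2.3) with $T_n=[D_n]_{\varepsilon_n}$.*

*Proof.* Weak convergence identifies the limit as ${\rm E}[F(W)]\gamma$, where $W\sim\mathcal N(0,K)$. Hence (3.1) holds with $\tilde D_n$ in the indicators.

Choose $b_n=o(\varepsilon_n)$ with ${\rm P}[|\tilde D_n-D_n|>b_n]\to0$. The points within $b_n$ of a face of the grid have $\gamma$-measure $O(b_n/\varepsilon_n)$. By total variation convergence for $F=1$, the vectors $\tilde D_n$ and $D_n$ lie in the same cube with probability tending to one. This proves (3.1).

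Finally, ${\rm E}\big|{\rm E}[e^{it'W_n}\mid T_n]-e^{-t'Kt/2}\big|$ is at most the sum of the left sides of (3.1) at $t$ and at $0$. Apply Lemma 1. $\square$

The next lemma is a form of Allard's strong constancy lemma. The proof follows De Philippis and Rindler (2016).

**Lemma 3.** *Let $u_n,u\ge0$ be integrable on $\mathbb R^q$, with $u_n\,dx\to u\,dx$ weakly as finite measures. Suppose that, for some $\kappa_n\to0$,*
$$\Big|\int u_n\nabla\varphi\Big|\le c_0\|\varphi\|_\infty+\kappa_n\|\nabla\varphi\|_\infty\quad\text{for all }\varphi\in C_c^\infty.$$
*Then $u_n\to u$ in $L^1$.*

*Proof.* The Hahn–Banach and Riesz representation theorems give
$$\partial_ju_n=b_{nj}+\sum_k\partial_ka_{njk},$$
for signed measures with $\|b_{nj}\|_{\rm TV}=O(1)$ and $\|a_{njk}\|_{\rm TV}\to0$. Convolve with a Gaussian kernel so narrow that $u_n$ changes by $o(1)$ in $L^1$. We may then assume that $u_n$, $b_{nj}$ and $a_{njk}$ are functions in $L^1\cap L^2$.

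Let $g$ be the Bessel kernel of $(1-\nabla^2)^{-1}$, where $\nabla^2$ is the Laplacian. Both $g$ and $\nabla g$ are integrable. We have $u_n=v_n-w_n$, with
$$v_n=g*u_n-\sum_j\partial_jg*b_{nj},\qquad w_n=\sum_{j,k}\partial_j\partial_k(1-\nabla^2)^{-1}a_{njk}.$$

The $v_n$ are bounded in $L^1$ and equicontinuous under translations, so they are relatively compact in $L^1_{\rm loc}$.

The operators defining $w_n$ have Mikhlin multipliers, hence are of weak type $(1,1)$ (Grafakos, 2008, Theorem 5.2.7). That is,
$${\rm Leb}\{|w_n|>s\}\le c_0s^{-1}\sum_{j,k}\|a_{njk}\|_1.$$
Thus $w_n\to0$ in measure. Also $w_n\to0$ in distributions, since these operators map test functions to bounded functions.

It follows that $v_n\to u$ in distributions, hence in $L^1_{\rm loc}$, and so $u_n\to u$ locally in measure. Since $u_n\ge0$ and $\int u_n\to\int u$, Scheffé's lemma concludes the proof. $\square$

**Proof of Theorem 1.** (i) Choose $\eta=\eta_n$ with $\delta_n\ll\eta\ll\varepsilon_n$. Put $\tilde D_n=D+\eta\xi$, where $\xi\sim\gamma$ is independent of everything else.

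Fix $F\in\mathcal F$. Let $F_0=F(Y-\Xi\bar C'\bar CY)$, and define $F_0^*$ likewise from $Y^*$. Then
$${\rm E}|F_0-F(W_n)|\to0,\qquad |F_0^*-F_0|\le c_0\delta_n|V|.$$
Let $u_n$ be the density of the measure ${\rm E}[F_0;\tilde D_n\in\cdot\,]$, which converges weakly to ${\rm E}[F(W)]\gamma$. By Lemma 2, it suffices to verify the inequality in Lemma 3.

For $\varphi\in C_c^\infty$, put $\varphi_\eta(x)={\rm E}\varphi(x+\eta\xi)$. Then $\int u_n\nabla\varphi={\rm E}[F_0\nabla\varphi_\eta(D)]$, and the Hessian of $\varphi_\eta$ is bounded by $c_0\|\nabla\varphi\|_\infty/\eta$.

The symmetry in Assumption C gives ${\rm E}[(\varphi_\eta(D^*)F_0^*+\varphi_\eta(D)F_0)H]=0$. Therefore
$$\begin{aligned}{\rm E}\big[(\varphi_\eta(D^*)-\varphi_\eta(D))F_0H\big]={}&-2{\rm E}\big[\varphi_\eta(D)F_0\,{\rm E}[H\mid D,Y]\big]\\ &-{\rm E}\big[\varphi_\eta(D^*)(F_0^*-F_0)H\big].\end{aligned}\tag{A.1}$$
By conditions 1 and 2, the right side has norm at most $c_0\delta_n\|\varphi\|_\infty$.

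On the left side, write
$$\varphi_\eta(D^*)-\varphi_\eta(D)=\delta_n(\bar CV)'\nabla\varphi_\eta(D)+r_n.$$
Inserting the intermediate point $D+\delta_n\bar CV$ shows that
$$\begin{aligned}|r_n|\le{}&(2\|\varphi\|_\infty+\|\nabla\varphi\|_\infty)\big(|D^*-D-\delta_n\bar CV|\wedge1\big)\\ &+c_0\|\nabla\varphi\|_\infty\,\delta_n|V|\min(1,\delta_n|V|/\eta).\end{aligned}$$
Apply condition 3 and the Cauchy–Schwarz inequality to the first term. For the second, use uniform integrability and $\delta_n/\eta\to0$. This gives, uniformly in $\varphi$,
$${\rm E}[|r_n||H|]\le o(\delta_n)(\|\varphi\|_\infty+\|\nabla\varphi\|_\infty).$$

By condition 1, the convergence to $J$ in condition 2 holds in $L^1$. The left side of (A.1) thus equals
$$\delta_nJ\int u_n\nabla\varphi+o(\delta_n)(\|\varphi\|_\infty+\|\nabla\varphi\|_\infty).$$
Dividing by $\delta_n$ and inverting $J$ gives the required inequality.

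(ii) Put $T_n=[D_n]_{\varepsilon_n}$. By (3.1), $W_n\mid T_n\rightsquigarrow\mathcal N(0,K)$. Coupling within each of the countably many cubes, we obtain $\tilde W\sim\mathcal N(0,K)$, independent of $T_n$, with $\tilde W-W_n=o_{\rm P}(1)$.

By (3.1) at $t=0$, we can generate $D\sim\gamma$ from $T_n$ and independent randomness so that ${\rm P}\big[[D]_{\varepsilon_n}=T_n\big]\to1$. Then $D$ is independent of $\tilde W$, and $D=D_n+O_{\rm P}(\varepsilon_n)$.

The vector $Y=\Xi\bar C'D+\tilde W$ has law $\mathcal N(0,\Xi)$ and equals $Y_n+o_{\rm P}(1)$. It satisfies $\bar CY=D$ because $\bar CK=0$. With an independent copy $\tilde Y$, set
$$Y^*=(1-\varepsilon_n^2)^{1/2}Y+\varepsilon_n\tilde Y,\qquad D^*=\bar CY^*,\qquad H=\bar CV.$$
The pair $(Y,Y^*)$ is exchangeable, and $V=\tilde Y+O(\varepsilon_n)Y$. Conditions 1 and 2 follow, with $J=I_q$, and the expression in condition 3 is zero. $\square$

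**Proof of Theorem 2 under Assumption E.** By Theorem 1, it suffices to verify Assumption C($n^{-1/2}$).

Take $Y=n^{-1/2}\sum_{t=1}^nf_t$ and $D=\bar CY+R_n$. Let $I$ be an independent uniform index in $\{1,\dots,n\}$, and put $(D^*,Y^*)=(D^{(I)},Y^{(I)})$. Condition 3 is then the hypothesis on $R_n$.

Let $\mathcal E_i=\sigma(e_j:j\le i)$ and $\mathcal E=\sigma(e_j:j\in\mathbb Z)$. Define
$$v_i=\sum_{t\ge i}(f_t^{(i)}-f_t),\qquad m_i=\sum_{t\ge i}\big({\rm E}[f_t\mid\mathcal E_i]-{\rm E}[f_t\mid\mathcal E_{i-1}]\big).$$
Both series converge absolutely in $L^2$, since the terms of the second equal $-{\rm E}[f_t^{(i)}-f_t\mid\mathcal E_i]$. The $m_i$ are stationary martingale differences, and
$$m_i^{(i)}-m_i={\rm E}[v_i\mid\mathcal E_i,e_i^*].\tag{A.2}$$
Under our summability condition, $n^{-1/2}\sum_{t=1}^nf_t\rightsquigarrow\mathcal N(0,{\rm Var}\,m_0)$ (Hannan, 1973; Wu, 2005). Hence ${\rm Var}\,m_0=\Xi$.

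Put $H=\bar C(m_I^{(I)}-m_I)$. Swapping $e_I$ and $e_I^*$ gives the required symmetry. Moreover,
$${\rm E}|V-v_I|^2\le\frac1n\sum_{i=1}^n\Big(\sum_{t>n-i}\|f_t^{(0)}-f_t\|_{L^2}\Big)^2\to0.$$
The laws of $v_I$ and $H$ do not depend on $n$, so condition 1 holds.

Next, ${\rm E}[H\mid\mathcal E]=-n^{-1}\sum_{i=1}^n\bar Cm_i$ has $L^2$ norm $O(n^{-1/2})$. By the ergodic theorem and (A.2),
$${\rm E}[H(\bar CV)'\mid\mathcal E]\to\bar C\,{\rm E}[(m_0^{(0)}-m_0)v_0']\,\bar C'=2\bar C\Xi\bar C'=2I_q$$
in $L^1$. Since $(D,Y)$ is $\mathcal E$-measurable, condition 2 follows. $\square$

**Proof of Theorem 2 under Assumption D.** After multiplying $\psi$ by an invertible matrix, we may assume that the derivative of ${\rm E}\psi(X_1,\cdot)$ at $\vartheta_0$ is $-I_d$. Put
$$U_n(u)=n^{-1/2}\sum_{i=1}^n\psi(X_i,\vartheta_0+u/\sqrt n),\qquad \hat u=\sqrt n(\hat\vartheta-\vartheta_0).$$
Then $\hat u=O_{\rm P}(1)$ and $U_n(\hat u)=O_{\rm P}(n^{-1/2})$. Also put $w=f-\Xi\bar C'\bar Cf$ and $\bar W_n=n^{-1/2}\sum_iw(X_i)$, so that $\bar W_n=W_n+o_{\rm P}(1)$.

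Choose $\eta=\eta_n$ with $n^{-1/2}\ll\eta\ll\varepsilon_n$. Let $k$ be a Schwartz probability density on $\mathbb R^d$ whose Fourier transform $\hat k$ has compact support, and write $k_\eta(x)=\eta^{-d}k(x/\eta)$. With $\xi\sim k$ independent of the sample, set
$$\tilde D_n=M(\hat u-\eta\xi)=D_n+o_{\rm P}(\varepsilon_n).$$

For $F\in\mathcal F$, the measure ${\rm E}[F(\bar W_n);\hat u-\eta\xi\in\cdot\,]$ has density
$$p_n(u)={\rm E}[F(\bar W_n)k_\eta(\hat u-u)].$$
Total variation convergence is preserved by the map $M$ and by replacing $\bar W_n$ with $W_n$. By Lemma 2, it therefore suffices to prove that $p_n$ converges in $L^1$. We do so by comparing $k_\eta(\hat u-u)$ with $k_\eta(U_n(u))$.

Fix $R>0$. All bounds below are uniform in $|u|\le R$ and hold for large $n$.

*Step 1: a local limit at fixed $u$.* Let $(U,W)$ be the Gaussian limit of $(U_n(0),\bar W_n)$, and let $p_F$ be the continuous density of ${\rm E}[F(W);U\in\cdot\,]$. By (2.4), $U_n(u)=U_n(0)-u+o_{\rm P}(1)$.

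Condition (2.4) also shows that the vectors $\psi(X_1,\vartheta_0+u/\sqrt n)$ converge in $L^2$ to $\psi(X_1,\vartheta_0)$. Their squared norms are thus uniformly integrable, and their covariances are bounded below. On the support of $s\mapsto\hat k(\eta s)$, we have $|s|=o(\sqrt n)$. A second-order expansion of the characteristic function gives there, for fixed $t$,
$$\Big|{\rm E}\exp\big(in^{-1/2}\{s'\psi(X_1,\vartheta_0+u/\sqrt n)+t'w(X_1)\}\big)\Big|\le e^{(c_0-c_1|s|^2)/n},\tag{A.3}$$
with $c_1>0$. Fourier inversion and dominated convergence yield
$${\rm E}[F(\bar W_n)k_\eta(U_n(u))]=\frac1{(2\pi)^d}\int\hat k(\eta s)\,{\rm E}[F(\bar W_n)e^{is'U_n(u)}]\,ds\to p_F(u).\tag{A.4}$$
The left side is uniformly bounded, so the convergence also holds in $L^1(\{|u|\le R\})$.

Split the sample into two halves, and let $U_{n1},U_{n2}$ be their centered contributions to $U_n$. Applying (A.3) with $t=0$ to one half gives
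$$\sup_x{\rm E}\,k_\eta(x+U_{nj}(u))\le c_0,\qquad j=1,2.\tag{A.5}$$

*Step 2: linearity around $u$.* We use the following maximal inequality (van der Vaart, 1998, Corollary 19.35). For a class whose envelope has $L^2$ norm at most $a$, the expected supremum of the empirical process is at most a universal constant times $\int_0^a\{1+\log N_{[\,]}(x)\}^{1/2}dx$, where $N_{[\,]}$ is the $L^2$ bracketing number.

Consider one coordinate of the increments $\psi(\cdot,\tilde\vartheta)-\psi(\cdot,\vartheta)$ with $|\tilde\vartheta-\vartheta|\le\rho$. By (2.4), we may take $a=(L\rho)^{1/2}$. Covering the parameter ball by balls of radius $x^2/(4L)$ gives $N_{[\,]}(x)\le(12L\rho/x^2)^d$. Consequently, for $0<z\le2n^{1/4}$,
$${\rm E}\sup_{|v|\le z}|U_{nj}(u+v)-U_{nj}(u)|\le c_0(z/\sqrt n)^{1/2}.$$

Define
$$\omega_j(u)=\sup_{|v|\le n^{1/4}}\frac{|U_{nj}(u+v)-U_{nj}(u)|}{|v|+\eta}.$$
Summing over the dyadic radii $z=2^\ell\eta$, $\ell\ge0$, gives ${\rm E}\,\omega_j(u)\le c_0(\sqrt n\,\eta)^{-1/2}$.

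Let $\kappa_n\to0$ so slowly that $\kappa_n(\sqrt n\,\eta)^{1/2}\to\infty$ and
$$|{\rm E}U_n(u+v)-{\rm E}U_n(u)+v|\le\kappa_n|v|/3\quad\text{for }|v|\le n^{1/4}.$$
The $C^1$ assumption makes this possible. Call $u$ *good* if
$$|U_n(u+v)-U_n(u)+v|\le\kappa_n(|v|+\eta)\quad\text{for all }|v|\le n^{1/4}.\tag{A.6}$$

If $u$ is not good, then $\omega_j(u)>\kappa_n/3$ for some $j$. This event depends on one half of the sample only. Conditioning on that half and applying (A.5) to the other, we obtain
$${\rm E}\big[k_\eta(U_n(u));\ u\text{ not good}\big]\le c_0\sum_{j=1}^2{\rm P}[\omega_j(u)>\kappa_n/3]\to0.\tag{A.7}$$

*Step 3: comparison with the root.* Assume $\kappa_n\le1/2$. By (A.6), for each integer $\ell\ge1$, the good points with $|u|\le R$ and $|U_n(u)|\le\ell\eta$ form a set of diameter at most $(4\ell+1)\eta$. The rapid decay of $k$ then gives the deterministic bound
$$\int_{|u|\le R,\ u\text{ good}}k_\eta(U_n(u))\,du\le c_0.\tag{A.8}$$

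The event $E_n=\{|\hat u|\le n^{1/4}-R,\ |U_n(\hat u)|\le\kappa_n\eta\}$ has probability tending to one. On $E_n$, for good $u$, (A.6) with $v=\hat u-u$ gives
$$|U_n(u)-(\hat u-u)|\le\kappa_n(|\hat u-u|+2\eta).$$
By the mean value theorem and the rapid decay of $\nabla k$,
$$|k_\eta(U_n(u))-k_\eta(\hat u-u)|\le c_0\kappa_n\eta^{-d}(1+|\hat u-u|/\eta)^{-d-1}.$$
The right side integrates to $O(\kappa_n)$. Using (A.7) for points that are not good, and (A.8) outside $E_n$, we conclude that
$$\int_{|u|\le R}{\rm E}\big[\big(k_\eta(U_n(u))-k_\eta(\hat u-u)\big)_+\big]\,du\to0.$$

Since $0\le F\le2$, this and (A.4) give $\int_{|u|\le R}(p_F-p_n)_+\to0$. As $R$ is arbitrary, $\int(p_F-p_n)_+\to0$. Finally, $\int p_n={\rm E}F(\bar W_n)\to\int p_F$. Hence $p_n\to p_F$ in $L^1$. $\square$

**Proof of Theorem 3.** Put $N_n=\Upsilon'\Delta_n$ and $\mathcal I=\Upsilon'\Gamma\Upsilon$. We show that both (2.3) and (3.3) are equivalent to
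$$N_n\mid T_n\rightsquigarrow\mathcal N(0,\mathcal I).\tag{A.9}$$

By (3.2), $\Upsilon'\Gamma G(x)=\Upsilon'$ for all $x$. For $\tau_n=0$, we therefore have
$$\Upsilon'\Gamma Z_n=N_n+o_{\rm P}(1),\qquad \Upsilon'\Gamma\mu_0(x)=0,\qquad \Upsilon'\Gamma\Lambda(x)\Gamma\Upsilon=\mathcal I.$$
Thus (2.3) implies (A.9).

Conversely, $C\Gamma C'=I_q$ and $C\Gamma\Upsilon=0$ give $\Gamma^{-1}=C'C+\Upsilon\mathcal I^{-1}\Upsilon'$. Both blocks of $W_n$ then equal $\Gamma\Upsilon\mathcal I^{-1}N_n+o_{\rm P}(1)$, so (A.9) implies (2.3) by Lemma 1.

Now let $h_n\in[0,1]$ be $T_n$-measurable, and take a subsequence along which $(h_n,N_n)\rightsquigarrow(h,N)$. Assumption A and uniform integrability of the likelihood ratios give
$${\rm E}_{\theta+\nu_n\Upsilon a}[h_n]-{\rm E}_\theta[h_n]\to{\rm E}\big[h(e^{a'N-a'\mathcal Ia/2}-1)\big].$$
We also have
$${\rm E}_\theta\big[h_n(e^{it'N_n}-e^{-t'\mathcal It/2})\big]\to{\rm E}\big[h(e^{it'N}-e^{-t'\mathcal It/2})\big].$$
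Condition (3.3) says that the first limit vanishes for all $a$ and all such sequences. Condition (A.9) says the same of the second limit, for all $t$. By uniqueness of Laplace and Fourier transforms, each limit vanishes identically if and only if ${\rm E}[h\mid N]$ is almost surely constant. The two conditions are therefore equivalent. $\square$

**Proof of Proposition 1.** Write $d=k_1-k_2$, $s=k_1+k_2$ and $m(s)=s(2n-s)$, so that $D_n=d\{2n/m(s)\}^{1/2}$.

(i) For fixed $L>1$, consider the window
$$\mathcal W=\big\{(d,s):\ L^{-1}\sqrt n\le|d|\le L\sqrt n,\ \ |s-2n\beta|\le L\sqrt n\big\}.$$
Since $\beta\ne1/2$, the function $m$ is injective on this range of $s$ for large $n$.

Suppose that two distinct points $(d,s),(\tilde d,\tilde s)\in\mathcal W$ give the same value of $D_n$. Then $d\ne\tilde d$, they have the same sign, and
$$\tilde d^2m(s)=d^2m(\tilde s).$$
Because $m(\tilde s)/m(s)=1+O(n^{-1/2})$, the integer $j=|\tilde d-d|$ lies between $1$ and a constant depending only on $L$ and $\beta$. Reducing the display modulo $d$ shows that $d$ divides $j^2m(s)$.

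A positive integer of size $O(n^2)$ has $n^{o(1)}$ divisors. There are $O(\sqrt n)$ values of $s$, so at most $n^{1/2+o(1)}$ points of $\mathcal W$ share their value of $D_n$ with another point of $\mathcal W$. Each point has probability $O(1/n)$, so these points have total probability $o(1)$.

Thus a function of $D_n$ recovers $(k_1,k_2)$ with probability at least ${\rm P}[(d,s)\in\mathcal W]-o(1)$. This is a lower bound for the expected mass of the largest conditional atom. Letting $n\to\infty$ and then $L\to\infty$ proves (i).

(ii) Put $\kappa=\beta-\frac12\ne0$ and $V_n=\sigma\sqrt{2n}\,D_n$. The delta method gives
$$V_n=d+\kappa D_nN_n+o_{\rm P}(1).\tag{A.10}$$
Also $(D_n,N_n)\rightsquigarrow(D,N)$, a pair of independent standard normal variables.

For every integer $j\ne0$ and all real $t_1,t_2$,
$$\Big|{\rm E}\,e^{2\pi ijd/c+i(t_1k_1+t_2k_2)/\sqrt n}\Big|\le\Big|1-\beta+\beta e^{i(2\pi j/c+t_1/\sqrt n)}\Big|^n\to0,$$
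since $j/c$ is not an integer. Hence $d/c$ modulo one is asymptotically uniform and independent of $(D,N)$. By (A.10), the same holds for the fractional part $\{V_n/c\}$.

The variable $h_n=\exp(2\pi ic\lfloor V_n/c\rfloor)$ is a function of $T_n=[D_n]_{\varepsilon_n}$. Since $d$ is an integer, (A.10) gives
$$h_n=e^{2\pi i\kappa D_nN_n}\,e^{-2\pi ic\{V_n/c\}}+o_{\rm P}(1).$$

Let $\chi(x,y)=e^{-2\pi i\kappa xy}-e^{-2\pi^2\kappa^2x^2}$, which satisfies ${\rm E}\chi(x,N)=0$ for every $x$. If (2.3) held, then $N_n\mid T_n\rightsquigarrow\mathcal N(0,1)$, and therefore ${\rm E}[h_n\chi(T_n,N_n)]\to0$. However, the limits above give
$${\rm E}[h_n\chi(T_n,N_n)]\to\Big(\int_0^1e^{-2\pi icu}\,du\Big)\Big(1-\frac1{\sqrt{1+8\pi^2\kappa^2}}\Big)\ne0.$$
This contradiction proves (ii). $\square$
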